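# Multi-Task Averaging below the Testing Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task averaging, the means of $B$ distributions on $\mathbb R^d$ are estimated jointly, and each task can profit from unidentified tasks with nearby means. When these neighbors are found by pairwise tests, the guaranteed error relative to the empirical mean stops decreasing at about $d^{-1/2}$. We study how much further an efficient method can go. For a task with $m$ neighbors, all other means being arbitrary, we give a polynomial-time estimator whose error floor is an explicit function of $(B,m,d)$. We prove lower bounds for low-degree statistics and statistical query algorithms that match it up to $(Bd)^\varepsilon$. The floor equals the testing radius when $m\le\sqrt B$. For larger $m$ it decreases towards $1/d$, and its phase diagram has infinitely many regimes. The estimator alternates tests and principal component steps in tensor powers of the input space. It also applies to kernel mean embeddings.

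## 1 INTRODUCTION

Since Stein (1956), it has been known that several means can be estimated better together than separately. We consider $B$ distributions, called *tasks*, with means $\mu_1,\dots,\mu_B$. Each is observed through its own independent *bag* of $N$ i.i.d. points. Our reference model is the isotropic Gaussian one,
$$X^{(i)}_1,\dots,X^{(i)}_N\sim\mathcal N(\mu_i,I_d),\qquad 1\le i\le B.\tag{GI}$$
The error on task $i$ is $\mathrm{MSE}(i,\hat\mu_i):=\mathbb E\|\hat\mu_i-\mu_i\|^2$. The empirical mean $\hat\mu_i^{\rm NE}$, or *naive estimator*, has error $\bar\sigma^2=d/N$.

Let $\tau_i(m)\bar\sigma^2$ be the squared distance from $\mu_i$ to its $m$-th nearest mean, counting $\mu_i$ itself. An oracle that averages these $m$ bags has relative error at most $\tau_i(m)+1/m$. Marienwald, Fermanian and Blanchard (2021) showed that pairwise tests can replace the oracle, at the cost of an additional term of order $\sqrt{\log(B)/d}$. This term is the relative squared testing radius. They asked whether the resulting improvement is optimal.

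We answer this question for efficient procedures, at the level of exponents. Put
$$K:=\frac Bm,\qquad \theta:=\min\Big(1,\frac{\sqrt B}{m}\Big),\qquad M:=Bd,$$
and define
$$\Gamma=\Gamma(B,m,d):=\sup_{s=0,1,2,\dots}\Gamma_s,\qquad \Gamma_s:=\min\Big(\sqrt d\;\theta^{\frac1{s+1}},\ K^{\frac1{2s}}\,\theta^{\frac1{2s+2}}\Big),\tag{1}$$
with the convention $K^{1/0}=\infty$. One has $1\le\Gamma\le\sqrt d$. We prove that the relative error
$$\tau_i(m)+\frac1m+\frac{\Gamma}{d}$$
is attained in polynomial time, up to a factor $M^\varepsilon$, for every task and every $m$ at once. The first two terms are unavoidable for any estimator. We show that the third is unavoidable in two standard models of efficient computation.

### 1.1 Relation to Previous Work

Multi-task averaging was introduced by Feldman, Gupta and Frigyik (2014). Blanchard, Fermanian and Marienwald (2024) extended the testing approach to heterogeneous tasks. They also added an aggregation method and proved minimax optimality as the effective dimension tends to infinity. Their bounds retain a remainder of the order of the testing radius.

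When *all* means lie in $K$ clusters, the problem is close to Gaussian mixture clustering. Vempala and Wang (2004) combined spectral projection with distance tests. Even, Giraud and Verzelen (2024) and Carpentier and Verzelen (2026) studied low-degree barriers in high and moderate dimension. Liu and Li (2022) reached polylogarithmic separation with $\mathrm{poly}(d,K)$ points, and we borrow their idea of learning subspaces that contain tensor powers of the means. Here the other tasks have no structure, which changes the exponents (Section 4).

Our problem is also an instance of semi-verified learning (Charikar, Steinhardt and Valiant, 2017). List-decoding algorithms have squared error of order $K^{1/t}$, for unit noise, given $d^{O(t)}\mathrm{poly}(K)$ points (Diakonikolas, Kane and Stewart, 2018; Kothari, Steinhardt and Steurer, 2018). To reach $M^\varepsilon$ they need an exponent that grows with $1/\varepsilon$, whereas $B\ge\max(dK^2,K^6)$ suffices below. For a majority of identical means, Diakonikolas, Iakovidis, Kane and Pittas (2025) alternate distance-based reweighting and dimension reduction. Our compression step is a tensor version of that scheme.

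The lower bound uses moment matching along a hidden direction (Diakonikolas, Kane and Stewart, 2017). It also uses the link between low-degree and statistical query bounds found by Brennan et al. (2021).

Section 2 describes the estimator, Section 3 states the results, and Section 4 evaluates them on examples. The proofs are in Appendices A to F.

## 2 METHOD

We estimate $\mu_1$; the other tasks are treated in the same way. Write $\ell:=\log M$. We work with polylogarithmically many independent *copies* $X_j=\mu_j+\xi_j$ of each task, obtained by splitting the bags and rescaling. Copies of one task are identically distributed, and we assume
$$\mathbb E\xi_j=0,\qquad \mathrm{Cov}(\xi_j)\succeq I_d,\qquad \|\langle\xi_j,u\rangle\|_{L^p}\le C_0\,p\quad(\|u\|=1,\ p\ge2).\tag{C}$$
The lower bound on the covariance can always be enforced by adding Gaussian noise.

### 2.1 Overview of the Approach

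This subsection is heuristic. Suppose that a current estimate $c$ misses $\mu_1$ by a vector $\delta$ of norm $\Delta$. Suppose also that we know a subspace of $(\mathbb R^d)^{\otimes t}$, of dimension $\kappa^t$, that contains $\delta^{\otimes t}$. Initially $t=1$ and $\kappa=d$.

A tensor product of $t$ copies of $X_j-c$ is unbiased for $(\mu_j-c)^{\otimes t}$. Inside the subspace, a test detects squared norms above $\kappa^{t/2}$, and we discard the tasks that it flags. The second-moment matrix of the remaining projected tensors has trace at most $B\kappa^{t/2}$, so most of its eigenvalues are $O(B\kappa^{-t/2})$. It can be estimated with error about $\sqrt{B\kappa^t}$. The neighbors contribute $m\Delta^{2t}$ in the direction $\delta^{\otimes t}$. A principal component step therefore shrinks the subspace, without losing $\delta^{\otimes t}$, if
$$(\sqrt\kappa\,\Delta^2)^t\gg K\qquad\text{and}\qquad(\Delta^2/\sqrt\kappa)^t\gg\theta.$$
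Below the testing radius, the first condition asks for large $t$ and the second for small $t$. The quantity $\Gamma$ is the value of $\Delta^2$ above which every $\kappa\le d$ admits an integer $t$ satisfying both.

Two difficulties remain. The order $t$ must be raised without increasing $\kappa$. Also, the noise contains mixed terms such as $\delta\otimes\xi\otimes\delta$, which can be much too large in a badly placed subspace. We resolve these by *lifting* and *flattening*, respectively.

### 2.2 Proposed Approach

A *filter of order $t$* is an operator $0\preceq P\preceq I$ on $(\mathbb R^d)^{\otimes t}$. It has *width $\kappa$* if $\operatorname{tr}P\le\kappa^t$. Its *response* to a unit vector $v$ is $P[v]:=\|P^{1/2}v^{\otimes t}\|$. For $A\subseteq\{1,\dots,t\}$, the marginal $P_A$ is the partial trace of $P$ over the factors outside $A$. Thus $P_\emptyset=\operatorname{tr}P$. We write $\Pi_W$ for the orthogonal projector on $W$.

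Given a center $c$ and a filter $P$, a *feature* of task $j$ is
$$F_j:=P^{1/2}\big[(X_j^{1}-c)\otimes\cdots\otimes(X_j^{t}-c)\big],$$
computed each time from fresh copies.

Fix $\varepsilon\in(0,1)$ and put $T:=\lceil1/\varepsilon\rceil+1$, $\eta:=\varepsilon/(50T^2)$ and $\Lambda:=M^{\varepsilon/20}$. We use three operations.

- **Flattening at width $\kappa$** (Lemma E.1) returns a *flat* filter, whose marginals are all small, and some projectors of width $\kappa$ and lower order.
- **Lifting** (Lemma E.2) raises the order of a filter.
- **Compression**, with parameters $(\kappa,\Delta)$, keeps task $j$ if $|\langle F_j,F_j'\rangle|\le\Lambda(\sqrt\kappa+\Delta^2)^t$ in each of $\lceil\ell^2\rceil$ trials. It draws new features for the kept tasks and sets to zero those with $\|F_j\|^2>\Lambda\kappa^t$. From them it computes the principal subspace $W$ of Lemma F.2, with $D=\lfloor(\kappa M^{-\eta})^t/2\rfloor$. It returns $P^{1/2}\Pi_WP^{1/2}$.

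An *epoch* runs the following steps for each $\Delta=2^nM^{\varepsilon/2}\le M$, $n=0,1,\dots$

1. Start with $\kappa=d$ and the list of filters $\{I_d\}$.
2. While $\kappa>\Delta^2$, perform a *round* with $\kappa':=\kappa M^{-\eta}$. Take each listed filter and each $t$ between its order and $T$. Flatten at width $\kappa'$, lift the flat filter to order $t$, flatten again at width $\kappa'$, and compress the flat filter with parameters $(\kappa,\Delta)$. The new list consists of all compressed filters and all projectors produced. Replace $\kappa$ by $\kappa'$.
3. Flatten each listed filter at width $\Delta^2$, and do the same recursively to the projectors produced. For each resulting flat filter $P$, of order $t$, view $P^{1/2}F_1$ as a $d\times d^{t-1}$ matrix. Record its top $\ell^{C_1}$ left singular vectors.

The epoch ends with the update $c\leftarrow c+\Pi_E(X_1-c)$, where $E$ is the span of all recorded vectors and $X_1$ is a fresh copy. We initialize $c$ at a copy of task 1 and run $\ell^{C_2}$ epochs. The constants $C_1,C_2$ depend only on $(\varepsilon,C_0)$.

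Finally, we include the local averages of Marienwald et al. (2021). From two fresh copies of every task, compute $U_j:=\langle X_j-X_1,X_j'-X_1'\rangle$. For each power of two $m'\le B$, let $c_{m'}$ be the average of fresh copies of the $m'$ tasks with smallest $U_j$. The estimator $\tilde\mu_1$ is the projection of a last copy of task 1 on the span of $c$ and the $c_{m'}$.

## 3 THEORETICAL RESULTS

Running times refer to real arithmetic, with Gaussian sampling and spectral decompositions available at polynomial cost.

### 3.1 A General Result

**Theorem 1.** *Assume (C). There are constants $C,M_0$, depending only on $(\varepsilon,C_0)$, such that the following holds for $M\ge M_0$. The procedure uses at most $\ell^C$ copies per task and runs in time $M^C$. If $m$ of the means lie within distance $r$ of $\mu_1$, then with probability at least $1-M^{-10}$,*
$$\|\tilde\mu_1-\mu_1\|^2\le\ell^CM^\varepsilon\Big(r^2+\frac dm+\Gamma(B,m,d)\Big).$$

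The procedure is not given $m$, $r$ or the noise distributions, which may differ between tasks.

### 3.2 The Gaussian Setting

**Theorem 2.** *Assume (GI). For every $\varepsilon>0$ there is a polynomial-time estimator such that, for all means, all tasks $i$ and all $m\le B$,*
$$\mathrm{MSE}(i,\tilde\mu_i)\le C_\varepsilon M^\varepsilon\Big(\tau_i(m)+\frac1m+\frac{\Gamma(B,m,d)}d\Big)\bar\sigma^2.\tag{2}$$
*If $\mathcal N\le B$ balls of radius $\sqrt\tau\,\bar\sigma/2$ cover the means, then*
$$\frac1B\sum_{i=1}^B\mathrm{MSE}(i,\tilde\mu_i)\le C_\varepsilon M^\varepsilon\Big(\tau+\frac{\mathcal N}B+\frac{\Gamma(B,B/\mathcal N,d)}d\Big)\bar\sigma^2.\tag{3}$$
*If the means take at most $K=B/m$ distinct values, then (2) holds with $\Gamma$ replaced by*
$$\Gamma^\circ:=\sup_{s\ge0}\ \min\big(\sqrt d,\,K^{\frac1{2s}}\big)\,\theta^{\frac1{s+1}}.$$

### 3.3 A Matching Computational Lower Bound

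By sufficiency and rescaling we take $N=1$, and write $X_j$ for the observation of task $j$. Thus $\bar\sigma^2=d$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

A *statistical query algorithm* sees $X_1$ and accesses the common law $p$ of the other observations through adaptive queries $g:\mathbb R^d\to[0,1]$. The oracle $\mathrm{VSTAT}(B)$ of Feldman et al. (2017) may answer any number within $\max\big(1/B,\sqrt{x(1-x)/B}\big)$ of $x=\mathbb E_pg$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $M\to\infty$ with $\Gamma\ge M^{2\varepsilon}(1+d/m)$. Put $\Delta^2:=M^{-\varepsilon}\Gamma$. There are a random unit vector $v$ and distributions $\pi_0,\pi_v$ on $\mathbb R^d$ with the following properties.*

*Under $\mathbb P$, let $\mu_1=\Delta v$ and let the other means be i.i.d. from $\pi_v$, given $v$. Under $\mathbb Q$, let $\mu_1=0$ and let the other means be i.i.d. from $\pi_0$. Let $X_0$ be an additional observation of task 1. Then $\mathbb P(\tau_1(m)=0)\to1$, and:*

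*(a) For every statistical query algorithm making at most $\exp(M^\varepsilon)$ queries, there is a valid $\mathrm{VSTAT}(B)$ oracle for $\pi_v*\varphi$ under which $\mathbb P(\|\hat\mu_1-\mu_1\|\le\Delta/2)\to0$.*

*(b) Let $f$ be a sum of $\mathbb Q$-square-integrable functions, each depending on $X_0,X_1$ and at most $M^\varepsilon$ other tasks. This includes all polynomials of degree at most $M^\varepsilon$. Then*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C_\varepsilon M^{-\varepsilon/2}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$
*On the other hand, any estimator with $\mathrm{MSE}(1,\hat\mu_1)=o(\Delta^2)$ uniformly over $\{\tau_1(m)=0\}$ yields, in linear additional time, a test of $\mathbb Q$ against $\mathbb P$ with vanishing errors.*

*(c) Exhaustive search estimates $\mu_1$ to distance $o(\Delta)$ with $\mathbb P$-probability tending to one.*

**Discussion.**

- For $m\le B/2$ and $\tau\le1$, every estimator has worst-case relative error of order at least $\tau+1/m+1/d$ over $\{\tau_1(m)\le\tau\}$. The three terms come from standard subproblems: $\mu_1\in\{\pm\sqrt\tau\}^d$ with all other means zero; one unknown mean shared by $m$ tasks; and $\mu_1\in\{0,e_1\}$ with $m-1$ other tasks at each of these two points. So either (2) is minimax up to $M^{3\varepsilon}$, or Theorem 3 applies.
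- If $m\le\sqrt B$, then $\Gamma=\sqrt d$. In this range, pairwise testing already has the best exponent in these two models. If $d$ and $m/\sqrt B$ are both polynomially large, its floor is polynomially too high.
- Parts (a) and (b) are unconditional. That they reflect the limits of *all* polynomial-time algorithms is the usual conjecture, and we do not prove it.

### 3.4 The Kernel Mean Embedding Framework

Now let the observations lie in a reproducing kernel Hilbert space and have norm at most $L$. Assume that their covariance operators satisfy $\operatorname{tr}\Sigma_j\le N\bar\sigma^2$ and $\|\Sigma_j\|\le N\bar\sigma^2/d_{\rm eff}$. Let $d$ be a positive integer with $d\le\min(d_{\rm eff},N^2\bar\sigma^2/L^2)$, and again put $M=Bd$.

**Proposition 4.** *Suppose that $N\ge\ell^{C_\varepsilon}$ and $\tau_i(m)\le\tau$. Given $(m,\tau,\bar\sigma,d)$, one can compute in polynomial time, from kernel evaluations, an estimator with*
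$$\mathrm{MSE}(i,\tilde\mu_i)\le C_\varepsilon M^\varepsilon\bigg(\tau+\frac1m+\min\Big(\frac1{\sqrt d},\ \frac\theta{\sqrt d}+\frac{1+K^{1/2}\theta^{1/4}}d\Big)\bigg)\bar\sigma^2.$$

## 4 EXAMPLES AND EVALUATION

First let a fraction $1/d$ of the tasks be neighbors, so that $K=d$, and let $B=d^\beta$. Formula (1) gives the following floors. Pairwise testing gives $d^{-1/2}$ in every column.

| $\beta$ | $[3/2,\,2]$ | $[2,\,7/2]$ | $[7/2,\,5]$ | $\ge5$ |
|---|---|---|---|---|
| $\Gamma/d$ | $d^{-1/2}$ | $d^{-\beta/4}$ | $d^{-(\beta+7)/12}$ | $d^{-1}$ |

For $s\ge1$ we have $\Gamma_s\le(K\theta^{1/2})^{1/(2s)}$, so in general
$$\Gamma\le\max\big(\sqrt d\,\theta,\ K^{1/2}\theta^{1/4},\ 1\big).\tag{4}$$
Hence the floor is $1/d$ once $B\ge\max(dK^2,K^6)$. The exponent 6 is sharp: for $d=K^2$ and $K^2\le B\le K^6$, one has $\Gamma_1=K^{3/4}B^{-1/8}$. In the same example $\Gamma^\circ=1$ already at $B=K^4$. Unstructured tasks are therefore more harmful than other clusters.

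Every term in (1) is needed. Take $s\ge1$, $d=K^{2/s}$ and $\theta=K^{-z}$, with $z$ slightly below $1+1/s$. Then $\Gamma_s$ is the only term larger than one.

## 5 CONCLUSION

We gave a polynomial-time estimator for multi-task averaging whose error exponent, for each individual task, matches the low-degree and statistical query barriers. The testing radius is the barrier when a task has at most $\sqrt B$ neighbors. With more neighbors, the tasks collectively reveal where to test, and the floor drops to $\Gamma/d$.

The running time and the logarithmic factors grow quickly as $\varepsilon\to0$, so the estimator is not a practical one. We have not shown that the averaged bound (3) is sharp, nor Proposition 4 for small $d_{\rm eff}$.

## A Proof of Theorem 1

In the appendices, $M$ is large and constants depend only on $(\varepsilon,C_0)$. We write $x\lesssim y$ for $x\le\ell^Cy$. An event holds *with overwhelming probability* if it fails with probability at most $e^{-\ell^2/C}$. Each step uses fresh copies, so we may condition on all earlier steps. We use at most $M^C$ such events and work on their intersection.

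For each $\Delta$ there are at most $\lceil1/\eta\rceil$ rounds, and each multiplies the length of the list by $O(\ell)$. The recursion in step 3 has depth at most $T$. All matrices have size at most $d^T$. This gives the claims on copies and time, and also $\dim E\lesssim1$.

Let $S$ be a set of $m$ tasks whose means lie within $r$ of $\mu_1$.

**Step 1: the case $\theta>M^{-\varepsilon}$.** Expanding $U_j$ and applying Lemma F.1 to each term gives
$$\big|U_j-\|\mu_j-\mu_1\|^2\big|\lesssim\sqrt d+\|\mu_j-\mu_1\|.$$
Take $m/2<m'\le m$. The selected tasks have $U_j\le\max_{j'\in S}U_{j'}$, hence $\|\mu_j-\mu_1\|^2\lesssim r^2+\sqrt d$. Bernstein's inequality in each coordinate then gives
$$\|c_{m'}-\mu_1\|^2\lesssim r^2+\sqrt d+d/m.$$
The final projection is on a subspace of dimension $O(\ell)$. Its squared error therefore exceeds that of $c_{m'}$, or that of $c$, by at most $\ell^C$. Since $\sqrt d\le M^\varepsilon\Gamma_0$, this case is complete.

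From now on $\theta\le M^{-\varepsilon}$, so that $\theta=\sqrt B/m$ and $K=m\theta^2$. Consider an epoch with center $c$. Put $\delta_j:=\mu_j-c$ and $v:=\delta_1/\|\delta_1\|$, and suppose that
$$\Delta_0^2:=4M^\varepsilon(r^2+d/m+\Gamma)\le\|\delta_1\|^2\le M^2.\tag{5}$$
We follow a value of $\Delta$ with $\Delta\le\|\delta_1\|\le2\Delta$. It satisfies $\Delta^2\ge M^\varepsilon(r^2+d/m+\Gamma)$, and $\|\delta_j\|\le3\Delta$ for $j\in S$.

**Step 2: choice of the order.** For $\Delta^2<\kappa\le d$, put
$$a:=\sqrt\kappa/\Delta^2,\qquad b:=\min(\kappa,\sqrt\kappa\,\Delta^2).$$
Let $t=t(\kappa)$ be the least positive integer with $b^t\ge KM^{\varepsilon/4}$. Since $b\ge M^\varepsilon$, we have $t\le T$. Also, $t(\kappa)$ does not decrease when $\kappa$ decreases. We claim that
$$\max\Big(\frac K{b^t},\ \theta a^t,\ \frac1m\Big(\frac\kappa{\Delta^2}\Big)^t\Big)\le M^{-\varepsilon/4}.\tag{6}$$

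The first term is bounded by definition.

For the second, we show that $\theta a^t\le M^{-\varepsilon}$. This is clear if $a\le1$. Otherwise $b=a\Delta^4$, and we use $\Delta^2\ge M^\varepsilon\Gamma_s$ with $s=t-1$. If $\Gamma_s=\sqrt d\,\theta^{1/t}$, then $a\le M^{-\varepsilon}\theta^{-1/t}$. If not, then $s\ge1$ and $\Delta^4\ge M^{2\varepsilon}K^{1/s}\theta^{1/t}$. Minimality of $t$ gives $b^s<KM^{\varepsilon/4}$, so again $a=b/\Delta^4\le M^{-\varepsilon}\theta^{-1/t}$.

For $t=1$, the third term is at most $d/(m\Delta^2)\le M^{-\varepsilon}$. For $t\ge2$, use $\kappa/\Delta^2\le\max(1,a)^{3/2}b^{1/2}$ and $\max(1,a)^t\le1/\theta$ to get
$$(\kappa/\Delta^2)^t\le\theta^{-3/2}b^{t-1}\le\theta^{-3/2}KM^{\varepsilon/4}=m\theta^{1/2}M^{\varepsilon/4}\le mM^{-\varepsilon/4}.$$

**Step 3: one round.** Suppose that the list contains a filter of width $\kappa$, order $t_0\le t=t(\kappa)$ and response $\gtrsim1$ to $v$. This holds initially. We show that the next list contains a filter of width $\kappa'$, order at most $t$ and response $\gtrsim1$. The number of rounds is bounded, so the logarithmic exponents stay bounded.

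If a projector from either flattening has response $\gtrsim1$, we are done. Otherwise Lemmas E.1 and E.2 show that the filter $P$ passed to compression has $P[v]\gtrsim1$.

After the first flattening, the marginals on $t_0-1$ factors have norm at most $C\kappa M^{\eta T}$. So the lifted filter has trace at most $CM^{\eta T^2}\kappa^t$. After the second flattening,
$$\|P_A\|\le\Lambda_0\,\kappa^{t-|A|}\quad\text{for all }A,\qquad\Lambda_0:=CM^{2\eta T^2}=CM^{\varepsilon/25}.$$

Let $G_j:=\mathbb EF_jF_j^\top$. By (C),
$$G_j\preceq C\,P^{1/2}(I+\delta_j\delta_j^\top)^{\otimes t}P^{1/2}=C\sum_A\|\delta_j\|^{2|A|}\,P^{1/2}Z_AP^{1/2}.$$
Here $Z_A$ projects each factor in $A$ on the direction of $\delta_j$ and is the identity on the other factors. The operator $P^{1/2}Z_AP^{1/2}$ has norm at most 1 and trace at most $\|P_A\|$. Its Frobenius norm is thus at most $\|P_A\|^{1/2}$. For $j\in S$ this gives
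$$\operatorname{tr}G_j\le C\Lambda_0(\kappa+\Delta^2)^t,\qquad\|G_j\|_F\le C\Lambda_0(\sqrt\kappa+\Delta^2)^t.\tag{7}$$

We have $\mathbb E\langle F_j,F_j'\rangle^2=\|G_j\|_F^2$, and $\Lambda/\Lambda_0$ exceeds every power of $\ell$. Lemma F.1, together with $\Delta^2<\kappa$, has three consequences.

- All tasks in $S$ are kept.
- Every kept task has $\|G_j\|_F\le\mathcal E:=2\Lambda(\sqrt\kappa+\Delta^2)^t$.
- For $j\in S$, truncation has probability at most $e^{-\ell^2}$. By Cauchy–Schwarz it moves the mean of $F_j$ by at most 1.

Let $\phi_j$ be the mean of the truncated feature. For kept tasks, $\|\phi_j\|^2\le\|G_j\|\le\mathcal E$. Apply Lemma F.2 with $\mathcal D=\Lambda\kappa^t$, noting that $D\ge\kappa^t/\Lambda$. By (6), the average $\bar\phi$ of the $\phi_j$ over $S$ satisfies
$$\frac{\|\Pi_{W^\perp}\bar\phi\|^2}{\Delta^{2t}}\lesssim\Lambda^2\Big(\frac K{b^t}+\theta a^t+\frac1m\Big(\frac\kappa{\Delta^2}\Big)^t\Big)\le3M^{-3\varepsilon/20}.$$
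Moreover,
$$\|\bar\phi-P^{1/2}\delta_1^{\otimes t}\|\le1+t(3\Delta)^{t-1}r\le CM^{-\varepsilon/2}\Delta^t.$$
The compressed filter therefore has response $\|\Pi_WP^{1/2}v^{\otimes t}\|\ge P[v]-M^{-\varepsilon/20}\gtrsim1$. Its trace is at most $2D\le\kappa'^t$, as required.

**Step 4: extracting directions.** After the rounds, some listed filter has width $\Delta^2$ and response $\gtrsim1$. By Lemma E.1 and induction on the order, step 3 of the epoch produces a filter $P$, of some order $t$, with $P[v]\gtrsim1$ and $\|P_A\|\le C\Delta^{2(t-|A|)}$ for all $A$.

Let $Y:=P^{1/2}F_1$. The trace computation in (7) and Lemma F.1 give $\|Y\|\lesssim\Delta^t$. Expanding the tensor product into signal and noise factors, and applying Lemma F.1 to each term, gives
$$\big|\langle Y,v^{\otimes t}\rangle-\|\delta_1\|^tP[v]^2\big|\lesssim\Delta^{t-1}.$$
Since $\Delta\ge M^{\varepsilon/2}$, the matrix form of $Y$ satisfies $\|Y^\top v\|\ge\gamma\|Y\|_F$ with $\gamma=\ell^{-C}$. If $E$ contains its top $n$ left singular vectors, then $\gamma^2\le\|\Pi_Ev\|^2+1/n$. For $C_1$ large enough, this yields $\|\Pi_Ev\|^2\ge\gamma^2/2$.

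**Step 5: iteration.** The update replaces $\|\delta_1\|^2$ by
$$\|\delta_1\|^2-\|\Pi_E\delta_1\|^2+\|\Pi_E\xi_1\|^2,\qquad\text{where }\|\Pi_E\xi_1\|^2\lesssim1.$$
No epoch increases the squared error by more than $\ell^C$. It starts at $\lesssim d$, so it stays below $M^2$. Whenever (5) holds, it is multiplied by at most $1-\gamma^2/4$. After $\ell^{C_2}$ epochs it is at most $\Delta_0^2+\ell^C$. The final projection adds at most $\ell^C$. ∎

## B Proof of Theorem 2

For bounded $M$, the naive estimator suffices. Otherwise let $q\lesssim1$ be the number of copies needed, and rescale so that $\hat\mu_j^{\rm NE}\sim\mathcal N(\mu_j,I/q)$. For each task, draw independent standard Gaussian vectors $g_1,\dots,g_q$, with average $\bar g$. The vectors $\hat\mu^{\rm NE}_j+g_l-\bar g$ are then independent $\mathcal N(\mu_j,I)$.

Apply Theorem 1 with $\varepsilon/2$, and project the result on the ball of radius $M$ around $\hat\mu_i^{\rm NE}$. Outside an event of probability $2M^{-10}$, the ball contains $\mu_i$ and the bound of Theorem 1 persists. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the MSE. Since $\bar\sigma^2=d/q$ in these units, (2) follows.

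For (3), note from (1) that $\Gamma$ is nonincreasing in $m$, while $m\Gamma$ is nondecreasing. With $m_0=B/\mathcal N$, this gives
$$m\,\Gamma(B,m,d)\le(m+m_0)\,\Gamma(B,m_0,d).$$
Partition the tasks according to the cover. Apply (2) to each task with $m$ equal to the size of its cell, and sum.

For the last claim, repeat Appendix A with $\Gamma^\circ$ in place of $\Gamma$ and with $b:=\kappa$. Then $D\ge K$ and the $\phi_j$ take at most $K$ values, so the first term in Lemma F.2 is absent. With $s=t-1$, we have $\sqrt\kappa\le M^{\varepsilon/8}\min(\sqrt d,K^{1/(2s)})$. Hence $\theta a^t\le M^{-7\varepsilon/8}$. For $t\ge2$,
$$(\kappa/\Delta^2)^t=a^t\kappa^{t/2}\le\theta^{-1}KM^{\varepsilon/4}\le mM^{-3\varepsilon/4}.$$
The last two bounds in (6) thus hold, and the rest is unchanged. ∎

## C Proof of Theorem 3

**Parameters.** Since $\Gamma\ge M^{2\varepsilon}$ and $\Gamma_s\le M^{1/(2s)}$, we have $\Gamma=\Gamma_s$ for some $s\le1/(4\varepsilon)$. Put
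$$k:=\big\lceil\Gamma^2\theta^{-2/(s+1)}\big\rceil\le d,\qquad\rho:=\frac{M^{-\varepsilon/2}}{\sqrt k},\qquad\alpha:=\frac4K,\qquad J:=\lceil2/\varepsilon\rceil.$$
Then
$$\Delta^4/k\le M^{-2\varepsilon}\theta^{2/(s+1)},\qquad B\alpha^2\le16\,\theta^{-2},\qquad\alpha(\Delta^2/\rho)^s\to0.\tag{8}$$
For $s\ge1$, the limit follows from $\Delta^2/\rho\le2M^{-\varepsilon/2}\Gamma^2\theta^{-1/(s+1)}\le2M^{-\varepsilon/2}K^{1/s}$. For $s=0$, it follows from $M^{2\varepsilon}\sqrt{d/m}\le\Gamma_0\le\sqrt{Kd/m}$. Also $k\to\infty$, and $m\ge M^{2\varepsilon}d/\Gamma\to\infty$.

**Construction.** Let $\beta$ be uniform on $\{\pm\Delta\}$, and let $L_n$ be the orthonormal Legendre polynomials on $[-1,1]$. Let $\lambda$ be the signed measure on $[-\sqrt\rho,\sqrt\rho]$ with density
$$y\mapsto\rho^{-1/2}\sum_{n=0}^sL_{2n}(\Delta/\sqrt\rho)\,L_{2n}(y/\sqrt\rho).$$
By the reproducing property and symmetry, $\lambda$ and $\beta$ have the same moments of orders $0,\dots,2s+1$. The density is bounded in absolute value by $H/\sqrt\rho$, where $H:=C(\Delta^2/\rho)^s$.

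Let $v$ be uniform on the unit sphere of $\mathbb R^k\subseteq\mathbb R^d$. Identify $\mathbb R^k$ with $\mathbb Rv\times v^\perp$. Let $\gamma_b:=\mathcal N(0,b\rho I)$ on $v^\perp$, so that $\gamma_0$ is the point mass at zero. Define
$$\pi_0:=\tfrac12\,\mathrm{Dirac}(0)+\frac1{2J}\sum_{b=1}^J\mathcal N(0,b\rho I_k),\qquad\pi_v:=\pi_0+\alpha(\omega_v'+\omega_v''),$$
$$\omega_v':=(\beta-\lambda)\otimes\gamma_0,\qquad\omega_v'':=\lambda\otimes\sum_{b=0}^J(-1)^b\binom Jb\gamma_b.$$

Both signed measures have mass zero, and the terms $\lambda\otimes\gamma_0$ cancel. For $1\le b\le J$, we have $|\lambda|\otimes\gamma_b\le CH\,\mathcal N(0,b\rho I_k)$. Since $\alpha H\to0$, it follows that $\pi_v$ is a probability measure, with
$$\alpha\,\beta\otimes\gamma_0\le\pi_v\le\alpha\,\beta\otimes\gamma_0+2\pi_0.\tag{9}$$
It gives mass $2m/B$ to $\Delta v$. So with probability tending to one, at least $m$ other tasks have mean $\mu_1$.

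**A moment bound.** Put $p_0:=\pi_0*\varphi$, $p_v:=\pi_v*\varphi$ and $h_v:=p_v/p_0-1$. Let $v'$ be an independent copy of $v$, and define
$$\mathcal K(v,v'):=\langle h_v,h_{v'}\rangle_{L^2(p_0)},\qquad z:=\Delta^2\langle v,v'\rangle.$$
We claim that
$$\mathbb E\big[e^{nz}\mathcal K^j\big]\le(CM^{-\varepsilon}/B)^j\qquad(n\in\{1,2\},\ 1\le j\le2M^\varepsilon).\tag{10}$$

For the signed measures at hand, write
$$(\omega,\tilde\omega):=\int\frac{(\omega*\varphi)(\tilde\omega*\varphi)}\varphi=\iint e^{\langle x,y\rangle}\,\omega(dx)\,\tilde\omega(dy).$$
Since $p_0\ge\varphi/2$, in the order of positive semidefinite kernels we have
$$\mathcal K\preceq\bar{\mathcal K}:=4\alpha^2\big[(\omega_v',\omega_{v'}')+(\omega_v'',\omega_{v'}'')\big].$$
The kernel $e^{nz}$ is also positive semidefinite. By the Schur product theorem, it suffices to prove (10) for $\bar{\mathcal K}$.

The $i$-th moment of $\beta-\lambda$ vanishes for $i\le2s+1$. For larger $i$, its absolute value is at most $\Delta^i+2H\rho^{i/2}\le C\Delta^i$. Expanding the exponential gives
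$$|(\omega_v',\omega_{v'}')|\le C|z|^{2s+2}e^{|z|}.$$

For $\omega''$, we have
$$\iint e^{\langle x,y\rangle}\gamma_b(dx)\gamma_{b'}(dy)=(1-bb'\rho^2)^{-(k-1)/2}=\sum_ic_i(bb'\rho^2)^i,\qquad0\le c_i\le k^i.$$
The alternating binomial sum annihilates the terms with $i<J$. Hence
$$(\omega_v'',\omega_v'')\le CH^2\sum_{i\ge J}(J^2k\rho^2)^i\le CH^2M^{-2}.$$
By Cauchy–Schwarz, the same bound holds for $|(\omega_v'',\omega_{v'}'')|$.

For the uniform law on the sphere, $\mathbb Ee^{xz}\le\exp(x^2\Delta^4/2k)$ for all real $x$. So for $p\le4M^\varepsilon$, Hölder's inequality and (8) give
$$B\,\|\bar{\mathcal K}\|_{L^p}\le CB\alpha^2(p\Delta^4/k)^{s+1}+CBM^{-2}\le CM^{-\varepsilon}.$$
Since $\|e^{nz}\|_{L^2}\le2$, the bound (10) follows by Cauchy–Schwarz with $p=2j$.

**Proof of (a).** Fix the internal randomness, and run the algorithm with every query $g$ answered by $\mathbb E_{p_0}g$. The queries and the output are then functions of $X_1$ alone.

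Let $g_{X_1}$ be one of the nonconstant queries, centered and scaled to unit variance under $p_0$. Let $R_v$ be the likelihood ratio of $\mathcal N(\Delta v,I)$ with respect to $\varphi$. Take an even $j\in[M^\varepsilon,2M^\varepsilon]$. By Cauchy–Schwarz in $L^2(\varphi\otimes p_0^{\otimes j})$,
$$\mathbb E_{\mathbb P}\big(\mathbb E_{p_v}g_{X_1}\big)^j=\big\langle g_x^{\otimes j},\ \mathbb E_v[R_v(x)h_v^{\otimes j}]\big\rangle\le\big(\mathbb E\,e^z\mathcal K^j\big)^{1/2}.$$
By (10) and Markov's inequality, $|\mathbb E_{p_v}g_{X_1}|>(2B)^{-1/2}$ has probability at most $(2CM^{-\varepsilon})^{j/2}\le e^{-2M^\varepsilon}$. With probability tending to one, this happens for no query.

On that event, take any query $g$, and let $x=\mathbb E_{p_v}g$ and $y=|x-\mathbb E_{p_0}g|$. Then
$$y^2\le\frac{\mathrm{Var}_{p_0}g}{2B}\le\frac{x(1-x)+y}{2B},$$
so the answer was valid. The oracle we use answers $\mathbb E_{p_0}g$ whenever this is valid, and answers exactly otherwise.

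Finally, let $u(X_1)$ be any unit vector. The same Cauchy–Schwarz argument gives
$$\mathbb E_{\mathbb P}\langle u,v\rangle^2\le\big(\mathbb E\,e^z\langle v,v'\rangle^2\big)^{1/2}\le C/\sqrt k\to0.$$
But $\|\hat\mu_1-\Delta v\|\le\Delta/2$ would force $\langle\hat\mu_1/\|\hat\mu_1\|,v\rangle\ge1/2$.

**Proof of (b).** The likelihood ratio of $\mathbb P$ with respect to $\mathbb Q$ is
$$\mathbb E_v\Big[R_v(X_0)R_v(X_1)\prod_{i\ge2}\big(1+h_v(X_i)\big)\Big].$$
Expand the product into orthogonal terms. The projection on the stated class of functions has squared norm
$$\sum_{0\le j\le M^\varepsilon}\binom{B-1}j\,\mathbb E\big[e^{2z}\mathcal K^j\big]\le1+CM^{-\varepsilon},$$
by (10). Subtracting the constant component and applying Cauchy–Schwarz proves the inequality.

Given an estimator, let $u=\hat\mu_1/\|\hat\mu_1\|$, with $u$ arbitrary if $\hat\mu_1=0$. Reject $\mathbb Q$ when $\langle X_0,u\rangle>\Delta/4$. Under $\mathbb Q$, this statistic is standard normal. Under $\mathbb P$, its conditional mean is at least $\Delta/2$ with probability tending to one. Since $\Delta\to\infty$, both errors vanish.

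**Proof of (c).** For $j\ge2$, subtract $\mu_j$ from $X_j$ when $\mu_j=\pm\Delta v$, and leave $X_j$ unchanged otherwise. Given $v$, the resulting vectors are independent. By (9), their law is at most $3p_0$, and $p_0$ is a mixture of centered Gaussians with covariance at most $2I$.

So a fixed average of $m$ of them has squared norm above $C(d+x)/m$ with probability at most $3^me^{-x}$. Take $x=3m\log B$ and a union bound over all $m$-subsets. With probability tending to one, every average of $m$ observations lies within $o(\Delta)$ of the segment $[-\Delta v,\Delta v]$, and one lies within $o(\Delta)$ of $\Delta v$. The longest average is therefore $\pm\Delta v+o(\Delta)$. Its inner product with $X_1$ determines the sign. ∎

## D Results in the Bounded Setting

**Proof of Proposition 4.** Take $i=1$. We may assume that $\tau\le1$ and $M$ is large, since otherwise the naive estimator suffices.

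Use the means of $q\lesssim1$ disjoint blocks of size $\lfloor N/q\rfloor$ as copies, and measure lengths in units of $q\bar\sigma/\sqrt d$. Each copy's noise is a sum of independent vectors of norm at most 4. Its covariance has norm at most 2 and trace at most $2d$. The scalar Bernstein inequality gives the moment bound in (C).

We also use the Hilbert space Bernstein inequality (Pinelis and Sakhanenko, 1986). A sum of independent centered vectors, each of norm at most $b$ and with total variance $V$, has norm at most $C(\sqrt{Vx}+bx)$ with probability at least $1-2e^{-x}$. So the noise of an average over $n$ tasks has squared norm $\lesssim d/n$.

Put $r^2:=\tau d/q^2$. Conditioning on one factor of $U_j$ shows that it obeys the same deviation bound as in Step 1 of Appendix A. Let $I:=\{j:U_j\le\ell^C(r^2+\sqrt d)\}$, and let $c$ be the average of fresh copies over $I$. Then $I$ contains the $m$ neighbors, and
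$$\|\mu_j-c\|^2\lesssim R^2:=r^2+\sqrt d+d/m\qquad(j\in I).$$
The estimator $c$ gives the first entry of the minimum, which suffices when $m\le\sqrt B$.

Now assume $m>\sqrt B$. Project all further copies on the span of $c$ and one fresh copy of each task. This space has dimension at most $B+1$, and coordinates in it are computed from the kernel. It contains the neighbors' average, so its squared distance to $\mu_1$ is $\lesssim r^2+d/m$. From here on, the means are the projected ones.

Apply Lemma F.2 to the vectors $X_j-c$, $j\in I$, truncated at $\mathcal D=\ell^Cd$. Truncation moves the means by at most 1. Take $\mathcal E\lesssim R^2$ and $D=\lceil\max(d,K\theta^{-3/2})\rceil\le M$. Since $K\le D$ and $d\le D$,
$$\|\Pi_{W^\perp}(\mu_1-c)\|^2\lesssim1+r^2+\frac{KR^2}D+\frac{d\theta}{\sqrt D}+\frac dm\lesssim1+r^2+\frac dm+\sqrt d\,\theta+K^{1/2}\theta^{1/4}.$$

Estimate $\Pi_W(\mu_1-c)$ by Theorem 1 in dimension $2D$, after padding with zeros and adding standard Gaussian noise. By (4), $2D/m+\Gamma(B,m,2D)$ is bounded by a constant times the right-hand side above. Pass to expectations as in Appendix B, restore the units, and rename $\varepsilon$. ∎

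## E Flattening and Lifting

The first lemma controls overlapping marginals simultaneously. A related problem in quantum information is simultaneous min-entropy smoothing (Drescher and Fawzi, 2013).

**Lemma E.1 (flattening).** *Let $P$ be a filter of order $t$, let $\kappa\ge2$, and put $\zeta:=\max(\operatorname{tr}P,\kappa^t)$. One can compute a filter $\tilde P$ of order $t$, and at most $C_t\log\kappa$ projectors $\Pi^{(l)}$ of width $\kappa$ and orders between $1$ and $t-1$, such that for all $A$ and all unit vectors $v$,*
$$\|\tilde P_A\|\le C_t\,\zeta\,\kappa^{-|A|},\qquad P[v]\le\tilde P[v]+\sum_l\Pi^{(l)}[v].$$

*Proof.* Put $h:=2^{t+5}$ and $w_A:=\kappa^{|A|}h^{|A|^2}$. If neither of $A,A'$ contains the other, then
$$w_{A\cup A'}\,w_{A\cap A'}\ge h^2\,w_A\,w_{A'}.\tag{11}$$
For the current filter, let $\lambda_A:=w_A\|P_A\|/\zeta$. While $\lambda:=\max_A\lambda_A>4h^{t^2}$, perform the following *sweep*, with $\lambda$ held fixed.

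For each nonempty proper subset $A$ in turn, let $\Pi$ be the spectral projector of the current $P_A$ on eigenvalues above $\lambda\zeta/(4w_A)$. Record $\Pi$, and replace $P$ by $(I-\Pi)P(I-\Pi)$, with $\Pi$ acting on the factors in $A$. By construction,
$$\Pi\preceq\frac{4w_A}{\lambda\zeta}\,P_A,\tag{12}$$
so $\operatorname{tr}\Pi\le4w_A/\lambda\le\kappa^{|A|}$. The replacement lowers $P[v]$ by at most $\Pi[v]$, and leaves $\lambda_A\le\lambda/4$.

Consider its effect on another marginal $P_{A'}$. If $A'\subseteq A$, the marginal decreases, because $\Pi$ commutes with $P_A$. If $A'\supseteq A$, it is conjugated by a projector, so its norm does not increase.

In the remaining case, let $z$ be a unit tensor on the factors in $A'$, and let $Z:=zz^\top\otimes I$. The new value of $\langle z,P_{A'}z\rangle^{1/2}$ is
$$\|P^{1/2}(I-\Pi)Z\|_F\le\|P_{A'}\|^{1/2}+\operatorname{tr}(P\,\Pi Z\Pi)^{1/2}.$$
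The positive operator $\Pi Z\Pi$ acts only on the factors in $A\cup A'$. Its trace there is $\langle z,(\Pi_{A\cap A'}\otimes I)z\rangle\le\|\Pi_{A\cap A'}\|$, where $\Pi_{A\cap A'}$ denotes the marginal of $\Pi$. As long as every $\lambda_{A''}\le4\lambda$, inequalities (11) and (12) give
$$\operatorname{tr}(P\,\Pi Z\Pi)\le\|P_{A\cup A'}\|\,\frac{4w_A}{\lambda\zeta}\,\|P_{A\cap A'}\|\le\frac{64\,\lambda\zeta}{h^2\,w_{A'}}.$$

Each replacement thus increases $\sqrt{\lambda_{A'}}$ by at most $2^{-t-2}\sqrt\lambda$. Over a sweep, the total increase is at most $\sqrt\lambda/4$, so the condition $\lambda_{A''}\le4\lambda$ is maintained.

At the end of the sweep, every nonempty proper $A$ has $\lambda_A\le(\frac12+\frac14)^2\lambda$. For the empty set and the full set, $\lambda_A\le h^{t^2}<\lambda/4$ throughout. Initially $\lambda\le\kappa^th^{t^2}$, so $O(t\log\kappa)$ sweeps suffice. At termination, $\|P_A\|\le4h^{t^2}\zeta\kappa^{-|A|}$. ∎

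The second lemma plays the role of Macaulay's growth bound for Hilbert functions.

**Lemma E.2 (lifting).** *Let $P$ be a filter of order $t_0\le t$. Put $R:=\{2,\dots,t_0\}$ and $n:=t-t_0+1$. One can compute a filter $P^+$ of order $t$ such that, for all unit vectors $v$,*
$$\operatorname{tr}P^+\le\|P_R\|^{n-1}\operatorname{tr}P,\qquad P^+[v]\ge P[v]^{2n}.$$

*Proof.* Take the factors in $R$ together with $n$ private factors. Let $P^{(l)}$ be $P$ acting on the $l$-th private factor and on $R$. Put $Q_n:=P^{(1)}\cdots P^{(n)}$ and $P^+:=Q_n^\top Q_n\preceq I$.

Trace out the last private factor and use $P^2\preceq P$. This gives $\|Q_n\|_F^2\le\|P_R\|\,\|Q_{n-1}\|_F^2$, where $Q_{n-1}$ acts on one factor fewer. The trace bound follows by induction.

Let $H:=(v\otimes I)^\top P(v\otimes I)\succeq0$, an operator on the factors in $R$. Each private factor is touched by exactly one $P^{(l)}$. Hence, by Jensen's inequality,
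$$P^+[v]\ge\langle v^{\otimes t},Q_nv^{\otimes t}\rangle=\langle v^{\otimes R},H^nv^{\otimes R}\rangle\ge\langle v^{\otimes R},Hv^{\otimes R}\rangle^n=P[v]^{2n}.\qquad∎$$

## F Concentration Results

**Lemma F.1.** *Let $Y^1,\dots,Y^t$, with $t\le2T$, be independent vectors with arbitrary means and with noise satisfying (C). Let $A$ be a linear map into a Hilbert space, and put $Z:=\|A(Y^1\otimes\cdots\otimes Y^t)\|$. Then $Z\le\ell^{3t}\|Z\|_{L^2}$ with probability at least $1-e^{-\ell^2}$. With overwhelming probability, at least one of $\lceil\ell^2\rceil$ independent trials has $Z\ge\|Z\|_{L^2}/2$.*

*Proof.* Let $t=1$ and $Y^1=\delta+\xi$. Minkowski's inequality, applied to the sum over the rows of $A$, gives
$$\|Z\|_{L^p}\le\|A\delta\|+C_0\,p\,\|A\|_F.$$
The covariance bound gives $\|Z\|_{L^2}^2\ge\|A\delta\|^2+\|A\|_F^2$. Hence $\|Z\|_{L^p}\le Cp\|Z\|_{L^2}$.

For general $t$, apply this conditionally to the last factor. The conditional $L^2$ norm is an expression of the same form in $t-1$ factors. By induction, $\|Z\|_{L^p}\le(Cp)^t\|Z\|_{L^2}$. Markov's inequality with $p=\ell^2$ proves the first claim. The Paley–Zygmund inequality with $p=4$ gives each trial a success probability bounded away from zero, which proves the second. ∎

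**Lemma F.2.** *Let $(F_j)_{j\in I}$, $|I|\le B$, be independent vectors in dimension at most $M^C$, with means $\phi_j$. Assume that $\|F_j\|^2\le\mathcal D$ and $\|\phi_j\|^2\le\mathcal E$. For an integer $D\ge1$, three independent copies of the family suffice to compute a subspace $W$ of dimension at most $2D$ with the following property. With overwhelming probability, for every nonempty $S\subseteq I$,*
$$\Big\|\Pi_{W^\perp}\frac1{|S|}\sum_{j\in S}\phi_j\Big\|^2\lesssim\frac1{|S|}\Big(\frac{B\mathcal E}D+\mathcal D\sqrt{\frac BD}+\mathcal D\Big).$$
*The first term can be omitted if the $\phi_j$ take at most $D$ distinct values.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). Let $Z_j$ be independent centered $n\times n$ matrices with $\|Z_j\|\le b$. If $\|\sum\mathbb EZ_jZ_j^\top\|$ and $\|\sum\mathbb EZ_j^\top Z_j\|$ are at most $V$, then
$$\Pr\Big(\Big\|\sum_jZ_j\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{V+bx/3}\Big).$$

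From the first copy, form $\hat G:=\sum_jF_jF_j^\top$, with expectation $G$. Let $W_1$ be the span of its top $D$ eigenvectors, and put $Q:=\Pi_{W_1^\perp}$.

Conjugate the summands of $\hat G-G$ by $(G+\ell^2\mathcal DI)^{-1/2}$. The inequality applies with $b=V=\ell^{-2}$ and $x=1/2$, and gives $G\preceq2\hat G+\ell^2\mathcal DI$. Since $\operatorname{tr}\hat G\le B\mathcal D$,
$$\|QGQ\|\le2B\mathcal D/D+\ell^2\mathcal D.$$

From the other two copies, form $\hat\Phi:=Q\sum_jF_j'F_j''^\top Q$. Its conditional expectation is $Q\Phi Q$, where $\Phi:=\sum_j\phi_j\phi_j^\top$. The inequality applies with $b=2\mathcal D$ and $V=\mathcal D\|QGQ\|$, and gives
$$e:=\|\hat\Phi-Q\Phi Q\|\lesssim\mathcal D\sqrt{B/D}+\mathcal D.$$

Let $W$ be spanned by $W_1$ and the top $D$ left singular vectors of $\hat\Phi$. Write $s_n$ for the $n$-th largest singular value. For a unit vector $w\perp W$, Weyl's inequality gives
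$$\langle w,\Phi w\rangle\le s_{D+1}(\hat\Phi)+e\le s_{D+1}(Q\Phi Q)+2e\le B\mathcal E/D+2e.$$
Here $s_{D+1}(Q\Phi Q)=0$ if $\Phi$ has rank at most $D$. Finally,
$$|S|\,\Big\langle w,\frac1{|S|}\sum_{j\in S}\phi_j\Big\rangle^2\le\langle w,\Phi w\rangle,$$
and we take the supremum over $w$. ∎

## References

- Blanchard, G., Fermanian, J.-B., Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
- Brennan, M., Bresler, G., Hopkins, S., Li, J., Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Carpentier, A., Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. Preprint.
- Charikar, M., Steinhardt, J., Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Diakonikolas, I., Iakovidis, G., Kane, D., Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. *ICML*.
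- Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kane, D., Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- Drescher, L., Fawzi, O. (2013). On simultaneous min-entropy smoothing. *ISIT*.
- Even, B., Giraud, C., Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Feldman, S., Gupta, M., Frigyik, B. (2014). Revisiting Stein's paradox: multi-task averaging. *JMLR* 15.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- Kothari, P., Steinhardt, J., Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
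- Liu, A., Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Marienwald, H., Fermanian, J.-B., Blanchard, G. (2021). High-dimensional multi-task averaging and application to kernel mean embedding. *AISTATS*; arXiv:2011.06794.
- Pinelis, I., Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30.
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vempala, S., Wang, G. (2004). A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.* 68.
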